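# Level Auctions Are the Simplest Near-Optimal Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morgenstern and Roughgarden proposed the pseudo-dimension as a measure of the simplicity of a class of auctions. We determine the best possible trade-off between this measure and revenue. For one item and $n$ bidders with arbitrary independent values, the best class of pseudo-dimension $d$ guarantees a $\Theta(d/n)$ fraction of the optimal revenue when $d\le n$, and a $1-\Theta(n^2/d^2)$ fraction when $d\ge n$. The pseudo-dimension of $(1-\epsilon)$-optimal auctions is therefore $\Theta(n/\sqrt\epsilon)$. Up to logarithms, no downward-closed setting needs more.

Our main theorem is a normal form for simple auctions. In every downward-closed setting, any class of truthful auctions whose payment rules have pseudo-dimension $d$ can be replaced by deterministic level auctions with $\tilde O(d)$ prices in total. The worst-case revenue loss grows by only a logarithmic factor. Lower bounds against all auction formats thus reduce to counting prices. As an application, the dimension needed to sell $k\le n/4$ identical items is $\tilde\Theta(n+nk^{-1/4}\epsilon^{-1/2})$.

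## 1 Introduction

A typical result on simple auctions fixes a format, such as posted prices or second-price auctions with reserves, and compares its revenue with the optimum. Even a tight analysis of this kind leaves open whether some other, equally simple format does much better.

Morgenstern and Roughgarden [MR15] made it possible to ask this question precisely. They measured the simplicity of a class of auctions by its pseudo-dimension, which controls how much data is needed to optimize over the class. They also introduced *$t$-level auctions*, in which each bidder faces one of $t$ prices, and showed that polynomially many levels give near-optimal revenue for bounded independent values.

Their work gives one achievable trade-off between simplicity and revenue. This paper finds the optimal one. The difficulty is that a class of small pseudo-dimension need not resemble any familiar format. Its auctions may be randomized, use infinitely many prices, and infer one bidder's price from the low-order bits of the other bids. We show that these freedoms give essentially no advantage over level auctions.

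### 1.1 Our Contributions

The *guarantee* of a class of truthful auctions is the worst case, over product distributions, of the fraction of the optimal revenue earned by its best member. We assume neither boundedness nor regularity. The notation $\tilde O$ hides powers of $\log(n/\epsilon)$.

First, we determine the whole trade-off for single-item auctions, up to constant factors (Theorem 3.1). The best guarantee available with pseudo-dimension $d$ is
$$\Theta(d/n)\ \text{ for } d\le n,\qquad\qquad 1-\Theta(n^2/d^2)\ \text{ for } d\ge n.$$
Level auctions attain both rates. For guarantee $1-\epsilon$ the answer is $\Theta(n/\sqrt\epsilon)$, and the lower bound already holds for bounded regular distributions.

Second, pseudo-dimension $\tilde O(n/\sqrt\epsilon)$ suffices in every downward-closed setting (Theorem 4.4). Up to logarithms, a single item is the hardest case.

Third, level auctions are optimal in each downward-closed setting separately (Theorem 5.1). Suppose that some class has guarantee $1-\epsilon$ and that its payment rules have pseudo-dimension $d$. Then level auctions with $\tilde O(d)$ prices have guarantee $1-\tilde O(\epsilon)$. This covers every class whose members are described by $d$ bits, in any language. The theorem measures the pseudo-dimension of individual payments. We do not prove it for the pseudo-dimension of their sum.

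Fourth, we use this normal form to find the dimension of near-optimal multi-unit auctions (Theorem 6.1).

### 1.2 Related Work

For values in $[1,H]$, [MR15] obtain pseudo-dimension $O(nt\log nt)$ with $t=O(\epsilon^{-1}\log 2H)$ for single items and matroids. In general single-parameter settings they use $t=O(Hn^2/\epsilon)$ for additive error $\epsilon$. Devanur, Huang and Psomas [DHP16] and Gonczarowski and Nisan [GN17] construct finite near-optimal classes. For one item and values in $[0,1]$, these have size $\exp(\tilde O(n/\epsilon))$.

Guo, Huang and Zhang [GHZ19] settle the single-item sample complexity up to logarithms by a different method, and we do not improve their bounds. They suggest that a size exponential in $1/\epsilon$ is unavoidable for near-optimal classes. The correct exponent turns out to be $1/\sqrt\epsilon$ (Remark 3.7).

The sample lower bound of Cole and Roughgarden [CR14] implies that the pseudo-dimension must grow with $n$, as [MR15] observe. It does not imply growth with $1/\epsilon$. Lemma 3.6 uses one permanent bidder and many rarely active ones, as in [GHZ19], who build on [CR14]. Lemma 3.5 uses the kind of geometric instance that is familiar from anonymous pricing [AHN+15]. Dughmi, Han and Nisan [DHN14] prove language-independent lower bounds for multi-item auctions with correlated values.

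The rate $1/t^2$ has precedents. It appears for priority classes in Wilson [Wil89], and for mechanisms with $t$ messages per bidder in Blumrosen, Nisan and Segal [BNS07] and Blumrosen and Feldman [BF13]. The latter two works treat bounded values and a fixed number of bidders. Their lower bounds concern mechanisms with few messages. Such bounds do not by themselves constrain classes of small pseudo-dimension, which can contain the second-price auction. Theorem 5.1 supplies that link.

We pool types by resampling, following Hartline and Lucier [HL10]. Section 5 replaces short advice by a few fixed coordinates, an idea similar in spirit to Unruh's presampling [Unr07].

## 2 Preliminaries

**Bayesian Auction Design.** A *setting* is a downward-closed family $\mathcal X$ of feasible sets of winners that contains all singletons. Values are drawn from a product distribution $F$ on $[0,\infty)^n$. Throughout, $0<\epsilon\le1/2$.

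Auctions may be randomized. They are truthful in dominant strategies, individually rational, and never pay the bidders. Thus the allocation probability $x_i(v)$ is nondecreasing in $v_i$, and the expected payment is
$$p_i(v)=v_ix_i(v)-\int_0^{v_i}x_i(z,v_{-i})\,dz.$$
Equivalently, bidder $i$ faces a random take-it-or-leave-it *offer* whose law depends only on $v_{-i}$. An offer is a price together with a rule for the case of equality.

We write $\mathrm{Rev}(A,F)$ for the expected revenue of $A$, and $\mathrm{OPT}(F)$ for its supremum over all auctions. The guarantee of a class $\mathcal C$ is
$$\inf_{F:\ 0<\mathrm{OPT}(F)<\infty}\ \sup_{A\in\mathcal C}\ \frac{\mathrm{Rev}(A,F)}{\mathrm{OPT}(F)}.$$

**Revenue Curves.** The revenue curve of $F_i$ is $R_i(q)=q\cdot\sup\{p:\Pr[v_i\ge p]\ge q\}$, with $R_i(0)=0$. A *quantile rule* is a feasible randomized allocation rule on independent uniform $q_1,\dots,q_n\in[0,1]$ in which bidder $i$'s allocation is nonincreasing in $q_i$. Her interim allocation can be written as $y_i(q)=\Pr[Q_i\ge q]$ for a random $Q_i\in[0,1]$. For nonnegative functions $R_i$ that vanish at $0$, define
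$$V(R)=\sup_{\text{quantile rules}}\ \sum_i\mathbb E\,R_i(Q_i).$$
The functional $V$ is monotone, convex, and continuous along increasing sequences. Changing every $R_i$ by at most $\delta$ changes $V$ by at most $n\delta$.

**Fact 2.1** ([Mye81]; see [Har15, Ch. 3]).

(a) If $R$ consists of the revenue curves of $F$, then $\mathrm{OPT}(F)=V(R)$.

(b) Suppose that each least concave majorant $\bar R_i$ is piecewise linear, with its vertices on the graph of $R_i$. Let $\phi_i=\bar R_i'$ be the *ironed virtual value*. Then
$$V(R)=V(\bar R)=\mathbb E\max_{X\in\mathcal X}\sum_{i\in X}\phi_i(q_i).$$
For finitely supported $F$, an auction that allocates according to the $\phi_i$ and offers only support points as prices earns $\mathbb E\sum_i\phi_ix_i$.

(c) For bounded regular $F$, every auction earns at most $\mathbb E\sum_i\phi_ix_i$, and $\mathrm{OPT}(F)$ equals the expected maximum in (b).

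Round the values down to finer and finer finite grids. By (a), the optimal revenue converges to $\mathrm{OPT}(F)$. The auctions we construct compare bids only with support points, so they earn the same on $F$ as on its rounding. **In all proofs of positive results we therefore assume that $F$ has finite support, and $R_i$ denotes the concave majorant.**

**The Pseudo-Dimension of Auction Classes.** A class of real functions *shatters* $z^1,\dots,z^m$ if there are targets $r^1,\dots,r^m$ for which the bits $\mathbf 1[f(z^j)\ge r^j]$ take all $2^m$ patterns. Its pseudo-dimension is the largest such $m$.

As in [MR15], the *pseudo-dimension* of a class of auctions is that of its revenue functions $v\mapsto\sum_ip_i(v)$. Its *payment dimension* is the pseudo-dimension of the functions $(i,v)\mapsto p_i(v)$. Both are at most $\log_2|\mathcal C|$.

**Fact 2.2** (Sauer's lemma; Haussler [Hau95]). A class of pseudo-dimension $d$ produces at most $(m+1)^d$ patterns on $m$ points with fixed targets. Suppose that its range is $[0,H]$, and let $P$ be any probability measure. Then every subfamily that is $\xi H$-separated in $L^1(P)$ has at most $e(d+1)(2e/\xi)^d$ members.

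## 3 Single-Item Auctions

Let $\rho(n,d)$ be the supremum of the guarantees of classes of single-item auctions with pseudo-dimension at most $d$.

**Theorem 3.1.** Let $n\ge2$ and $d\ge10$. If $d\le n$, then $\frac d{80n}\le\rho(n,d)\le\frac dn$. If $d\ge n$, then $1-\rho(n,d)=\Theta(n^2/d^2)$.

A *$t$-level auction* [MR15] gives each bidder thresholds $\ell_{i,1}\le\dots\le\ell_{i,t}$, which may be infinite. Her level is the number of thresholds that her bid meets. The item goes to a bidder of the highest positive level, with ties broken in a fixed order. The winner pays her lowest winning bid.

### 3.1 The Pseudo-Dimension of Level Auctions

We first remove the logarithm from the bound of [MR15].

**Lemma 3.2.** The $t$-level auctions have pseudo-dimension less than $10nt$.

*Proof.* List the $D=nt$ pairs $(i,\tau)$ by decreasing $\tau$, using the tie-breaking order within each $\tau$. A pair *fires* on a profile if $v_i\ge\ell_{i,\tau}$. The *first hit* is the first pair that fires, and its owner wins. The *second hit* is the first firing pair with a different owner. The winner pays the threshold of her last pair before the second hit, or her lowest threshold if there is no second hit.

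Fix $m$ profiles with targets, and scan the list. On reaching $(i,\tau)$, call a profile eligible if it has no hit yet, or has exactly one hit and that hit is not owned by $i$. The pair hits the eligible profiles with $v_i\ge\ell_{i,\tau}$. As the threshold varies these sets are nested, so the set is determined by its size. The $D$ sizes sum to at most $2m$. Hence there are at most $\binom{2m+D}D$ configurations of hits.

Fix a configuration, and let $m_{i,\tau}$ be the number of profiles on which $\ell_{i,\tau}$ is paid. The number of patterns is then at most $\prod(m_{i,\tau}+1)\le(1+m/D)^D$. With $s=m/D$, shattering requires $2^s\le e(2s+1)(s+1)$, which fails for $s\ge10$. ∎

### 3.2 The Representation Error of Level Auctions

The levels below are placed at quantiles of the highest virtual value. This removes all dependence on $n$ and on the range of the values.

**Lemma 3.3.** The $(2k-1)$-level auctions have guarantee at least $1-\pi^2/k^2$.

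*Proof.* Let $M=\max(0,\phi_1,\dots,\phi_n)$, so that $\mathrm{OPT}=\mathbb EM$. Put $\theta_j=j\pi/2k$ and $s_j=\sin^2\theta_j$. Choose $\infty=a_0\ge a_1\ge\dots\ge a_k=0$ with
$$\Pr[M>a_j]\le s_j\le\Pr[M\ge a_j].$$
The open intervals $(a_j,a_{j-1})$ and the points between them partition $(0,\infty)$ into at most $2k-1$ levels. Give each bidder the level of her virtual value. The resulting auction earns $\mathbb E\phi_w$, where $w$ is the winner and $\phi_w=0$ if there is none. Its loss is
$$\int_0^\infty\Pr[\phi_w\le z<M]\,dz.$$

Fix $z\in(a,b)=(a_j,a_{j-1})$. The event $\phi_w\le z<M$ requires that $z<M<b$ and that at least two virtual values exceed $a$. Condition on $M<b$, which preserves independence. Condition further on the identity of the first bidder above $z$. This can only lower the other bidders' chances of exceeding $a$. Hence
$$\Pr[\phi_w\le z<M]\le\Pr[z<M<b]\cdot\Pr[M>a\mid M<b]\le\Pr[M>z]\cdot\frac{s_j-s_{j-1}}{s_j}\cdot\frac{s_j-s_{j-1}}{1-s_{j-1}}.$$
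Finally,
$$s_j-s_{j-1}=\sin(\theta_j-\theta_{j-1})\sin(\theta_j+\theta_{j-1})\le\frac\pi k\sin\theta_j\cos\theta_{j-1}.$$
So the integrand is at most $(\pi^2/k^2)\Pr[M>z]$, and the loss is at most $(\pi^2/k^2)\,\mathbb EM$. ∎

**Lemma 3.4.** For $1\le g\le n$, some class of pseudo-dimension less than $10g$ has guarantee at least $g/(4n)$.

*Proof.* Split the bidders into $g$ groups of size at most $\lceil n/g\rceil$. Visit the groups in a fixed order, and offer one price to all members of each group. The revenue is that of a $1$-level auction on the $g$ group maxima, so Lemma 3.2 bounds the pseudo-dimension.

By the prophet inequality for virtual values [CHMS10], suitable prices earn half of the optimal revenue for the group maxima. By monotonicity of $V$, that optimum is at least the optimum for any set with at most one bidder per group. The bidders can be partitioned into $\lceil n/g\rceil$ such sets, and $\mathrm{OPT}$ is subadditive over a partition by Fact 2.1(b). ∎

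### 3.3 Lower Bounds for Arbitrary Classes

**Lemma 3.5.** In every setting, a class whose pseudo-dimension or payment dimension is $d$ has guarantee at most $d/n$.

*Proof.* Fix $\gamma,\delta>0$ and a large integer $K$. For $1\le k\le K$, let $2^kg_A(i,k)$ be the revenue of $A$ when bidder $i$ bids $2^k$ and the others bid $0$. All of this revenue is paid by $i$. An offer at price $p$ contributes at most $\sum_{k:2^k\ge p}p2^{-k}\le2$ to $\sum_kg_A(i,k)$. Hence the set
$$B_A=\{(i,k):g_A(i,k)\ge\gamma\}$$
has at most $2/\gamma$ elements for each $i$. By Fact 2.2, there are at most $(nK+1)^d$ distinct sets $B_A$.

Choose $k_1,\dots,k_n$ independently and uniformly. A fixed $B_A$ contains more than $d$ of the pairs $(i,k_i)$ with probability at most $(2n/(\gamma K))^{d+1}$. So for large $K$, some choice has at most $d$ pairs in every $B_A$.

For this choice, let $v_i=2^{k_i}$ with probability $\delta2^{-k_i}$, and let $v_i=0$ otherwise. Posted prices earn at least $\delta n(1-n\delta)$. Profiles with two or more nonzero values contribute at most $n^2\delta^2$ to the expected total value. Every auction in the class therefore earns at most $\delta(d+\gamma n)+n^2\delta^2$. Let $\delta$ and $\gamma$ tend to $0$. ∎

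**Lemma 3.6.** There are constants $c,\epsilon_0>0$ such that, for $n\ge2$ and $\epsilon\le\epsilon_0$, every class of single-item auctions with guarantee at least $1-\epsilon$ has pseudo-dimension at least $cn/\sqrt\epsilon$. This holds even if the guarantee is required only for regular distributions on $[0,100]$.

*Proof.* Let $N=n-1$ and $t=\lfloor c_1/\sqrt\epsilon\rfloor$, for a small constant $c_1$. Split $[50,100)$ into equal intervals $J_1,\dots,J_t$, in increasing order.

For $\sigma\in\{0,1\}^{N\times t}$, define $F_\sigma$ as follows. Bidder $0$ is uniform on $[3/2,2]$, so $\phi_0$ is uniform on $[1,2]$. For each bidder $i\ge1$:

- On $[25/N,50]$, let $\Pr[v_i\ge z]=25/(Nz)$. Below $50$ the virtual value is $0$.
- On $J_k$, let $\phi_i=1+(k-1+\sigma_{ik})/t$. That is, the hazard rate at $z$ is $1/(z-\phi_i)$.
- Put the remaining mass at $100$, where $\phi_i=100$.

These distributions are regular. Each bidder $i\ge1$ has mass $1/(2N)$ on $[25,50)$, mass $1/(2N)$ on $[50,100]$, and density at least $1/(600N)$ on $[50,100)$.

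Let $\Omega_{ik}$ be the set of profiles with $v_i\in J_k$, with $v_j<50$ for all $j\ne i$, and with $t(\phi_0-1)\in[k-\frac34,k-\frac14]$. These sets are disjoint. Define a probability measure $P$ by choosing $(i,k)$ uniformly, drawing $v_i$ uniformly from $J_k$, and drawing the other values conditionally on $\Omega_{ik}$. The measure $P$ does not depend on $\sigma$, and comparing densities gives $F_\sigma\ge P/(48t)$.

Choose $A_\sigma$ in the class with revenue loss $O(\epsilon)$ on $F_\sigma$, and let $x$ be its allocation rule. By Fact 2.1(c), the nonnegative *regret* $\max_j\phi_j-\sum_j\phi_jx_j$ has mean $O(\epsilon)$. This has two consequences.

First, the optimal winner $w$ on $\Omega_{ik}$ is $i$ if $\sigma_{ik}=1$, and $0$ otherwise. The regret there is at least $(1-x_w)/(4t)$. Thus $\mathbb E_P[1-x_w]=O(\epsilon t^2)$.

Second, the regret is always at least $\sum_{i\ge1}x_i(v)\mathbf 1[25\le v_i<50]$. By monotonicity, $\frac1N\sum_i\mathbb E_{F_\sigma}x_i(25,v_{-i})=O(\epsilon)$. Given $i$, the law of $v_{-i}$ under $P$ is at most four times its law under $F_\sigma$. Thus $\mathbb E_P\,x_i(25,v_{-i})=O(\epsilon)$.

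For small $c_1$ and $\epsilon_0$, Markov's inequality now shows that, outside a set of $P$-measure $1/16$, we have $x_w\ge0.99$ and $x_i(25,v_{-i})\le1/2$. On such a profile in $\Omega_{ik}$, the revenue is at most $2+1$ if $\sigma_{ik}=0$. It is at least $25\cdot0.49$ if $\sigma_{ik}=1$. So the set on which $A_\sigma$ earns at least $4$ is within $P$-distance $1/16$ of $\bigcup_{\sigma_{ik}=1}\Omega_{ik}$.

By the Gilbert–Varshamov bound, there are $e^{\Omega(Nt)}$ vectors $\sigma$ that differ pairwise in at least a quarter of their coordinates. The corresponding sets are $1/8$-separated under $P$. Their indicator functions have pseudo-dimension at most that of the class. By Fact 2.2, it is $\Omega(Nt)$. ∎

*Proof of Theorem 3.1.* For $d\le n$, use Lemma 3.5 and Lemma 3.4 with $g=\lfloor d/10\rfloor$. For $d\ge n$, Lemma 3.6 gives $1-\rho\ge\min(\epsilon_0,c^2n^2/d^2)$. The matching upper bound is trivial for $d<10n$. Otherwise it follows from Lemmas 3.2 and 3.3 with $t=\lfloor d/(10n)\rfloor$. ∎

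**Remark 3.7 (Finite classes).** For values in $[0,1]$ and small additive error $\epsilon$, the smallest near-optimal class has $\exp(\tilde\Theta(n/\sqrt\epsilon))$ members. The lower bound is the proof of Lemma 3.6, rescaled. For the upper bound, round the values down to multiples of $\epsilon$ and apply Lemma 3.3. The rounding lowers $V$ by at most $\epsilon\sum_i\mathbb EQ_i\le\epsilon$.

## 4 Level Auctions in Downward-Closed Settings

A *level auction* gives each bidder an increasing list of thresholds with nondecreasing scores. A bidder who meets no threshold is excluded. Every other bidder receives the score of the highest threshold she meets. The auction serves a feasible set of maximum total score, breaking ties in a fixed order on sets. Each winner pays her lowest winning bid, which is one of her thresholds.

This is the general format of [MR15], except that different bidders may use different scores. Let $\mathcal L(D,M)$ be the class of level auctions with at most $D$ thresholds in total and with scores in $\{0,\dots,M\}$.

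**Lemma 4.1.** The pseudo-dimension and the payment dimension of $\mathcal L(D,M)$ are $O(D\log(2nDM))$.

*Proof.* We adapt the counting argument of [MR15]. Pad the lists with infinite thresholds. There are at most $(n(M+1))^D$ choices of owners and scores. On $m$ profiles, the thresholds can be placed among their owners' bids in at most $(m+1)^D$ ways. These choices determine the winners and which threshold each winner pays.

The $m$ comparisons with targets are then linear inequalities in the $D$ thresholds, and have at most $(m+1)^D$ patterns. Shattering therefore requires $2^m\le(n(M+1)(m+1)^2)^D$. ∎

We will use the following observation. Let $W$ be the optimal revenue, and let $W_{-i}$ be the largest total virtual value of a feasible set that omits $i$. Then $W_{-i}$ is independent of $\phi_i$ and has mean at most $W$. By Markov's inequality, every optimal rule satisfies
$$\phi_i(q)>W/\epsilon\quad\Longrightarrow\quad y_i(q)\ge1-\epsilon.\tag{1}$$

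For a finite set $S$ of pairs $(i,q)$, let $R^S$ agree with $R$ on $S$ and vanish elsewhere.

**Lemma 4.2.** Some auction in $\mathcal L(2|S|,\lceil n/\epsilon^2\rceil)$ earns at least $(1-5\epsilon)V(R^S)$.

*Proof.* Replace each point of $S$ by the vertices of $R_i$ on either side of it. The nonzero vertices correspond to support points. Round each value down to one of these points, or to $0$. The rounded distribution has optimal revenue $W\ge V(R^S)$. Let $\phi_i$ now denote its virtual values.

Use the points of positive virtual value as thresholds. With $T=W/\epsilon$, let the score be $\min(\phi_i,T)$, rounded down and measured in units of $\epsilon W/n$. If $X$ is the chosen set, its total virtual value falls short of the maximum by at most
$$\epsilon W+\sum_{i\notin X}(\phi_i-T)_+.$$
If $\phi_i>T$ and $i\notin X$, then $W_{-i}\ge T/2$. This event has probability at most $2\epsilon$, independently of $\phi_i$. By (1), $\sum_i\mathbb E(\phi_i-T)_+\le2W$. So the expected shortfall is at most $5\epsilon W$. ∎

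**Lemma 4.3 (Pooling).** Fix a quantile rule. For each bidder, partition an initial segment of $[0,1]$ into intervals, and let $S$ consist of their right endpoints. Then
$$V(R^S)\ge\sum_i\sum_I\int_I\phi_i(q)\,\bar y_{i,I}\,dq,$$
where $\bar y_{i,I}$ is the mean of $y_i$ on $I$. If $\phi_i$ and $y_i$ vary on $I$ by at most $a$ and $b$, the term for $I$ is at least $\int_I\phi_iy_i-ab|I|$.

*Proof.* Resample each quantile uniformly within its interval, run the rule, and remove the bidders who lie outside their initial segments. The new rule is monotone and feasible, and has interim allocation $\bar y_{i,I}$ on $I$. Its variables $Q_i$ take values only at $0$ and at the right endpoints. The last assertion is the bound $ab$ on the covariance of $\phi_i$ and $y_i$ on $I$. ∎

**Theorem 4.4.** In every setting, some class of level auctions has guarantee at least $1-\epsilon$, and has pseudo-dimension and payment dimension $O(n\epsilon^{-1/2}\log^2(n/\epsilon))$.

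*Proof.* Take an optimal rule, with revenue $W=\sum_i\int\phi_iy_i$. Split each bidder's quantiles into three parts.

- Pool the initial interval on which $\phi_i>W/\epsilon$. By (1), this loses at most a $2\epsilon$ fraction of its contribution.
- Discard the final interval on which $\phi_i\le\epsilon W/n$ or $y_i\le\epsilon/n$. Since $\int(\phi_i)_+\le W$, this loses at most $2\epsilon W/n$.
- Cut the rest into $O(\epsilon^{-1/2}\log(n/\epsilon))$ intervals on which $\phi_i$ and $y_i$ each vary by a factor of at most $1+\sqrt\epsilon$. Pooling such an interval loses at most an $\epsilon$ fraction of its contribution.

Lemma 4.3 gives $V(R^S)\ge(1-4\epsilon)W$. Apply Lemmas 4.2 and 4.1, and rescale $\epsilon$. ∎

## 5 The Optimality of Level Auctions in Every Setting

Many settings need far less than Theorem 4.4 provides. With unlimited supply, for example, one price per bidder is optimal. Our main theorem shows that level auctions are nearly the simplest class in every setting and at every accuracy.

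**Theorem 5.1.** Fix any setting, and let $L=\ln(n/\epsilon)$. Suppose that some class $\mathcal C$ of payment dimension $d$ has guarantee at least $1-\epsilon$. Then some class of level auctions with $O(dL^2)$ thresholds in total has guarantee $1-O(\epsilon L)$. Its pseudo-dimension and payment dimension are $O(dL^3)$. All constants are absolute.

The proof maintains a short list of prices and imposes a discount $\beta$ on every price outside the list. A tiny discount is harmless, while a huge one leaves only the listed prices. We show that the discount can be raised by a constant factor at little cost, if about $dL$ prices are added to the list.

To see why, place atoms at randomly shifted prices. An auction that aims for a favorable shift and guesses wrong loses more than it stood to gain. A class of dimension $d$ can guess reliably at only about $dL$ atoms. If the class is nevertheless near-optimal, then the other shifts must be worth little.

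### 5.1 Discounted Revenue Curves

Fix $F$, and choose units so that $V(R)=1$. Let $u_i(q)=R_i(q)/q$ be the price at quantile $q$. An edge of $R_i$ has an equation $R_i=h+\phi q$, and the intercept $h\ge0$ is nondecreasing from edge to edge. On that edge, $u_i=\phi+h/q$. So $u_i$ is a concave function of $1/q$ with slope $h$, and its chords correspond to chords of $R_i$.

We first restrict the range of quantiles. Let $q_i^-=\Pr[\phi_i>1/\epsilon]$ and $q_i^+=\Pr[\phi_i>0]$. Pool $[0,q_i^-]$ as in Theorem 4.4, and discard the quantiles above $q_i^+$. This shows that setting each $R_i$ to zero outside $[q_i^-,q_i^+]$ lowers $V$ by at most $2\epsilon$.

Let $q_i'$ be the end of the initial stretch of edges with $h<\epsilon/n$. Put
$$a_i=\min\bigl(q_i^+,\ \max(q_i^-,\ \epsilon^2/n,\ q_i')\bigr),\qquad I_i=[a_i,q_i^+].$$
On $[q_i^-,a_i]$, the curve $R_i$ is within $\epsilon/n$ of its chord. Indeed, if $a_i\le\epsilon^2/n$, the curve rises by at most $\epsilon/n$ there. If $a_i\le q_i'$, it is within $\epsilon/n$ even of the chord from the origin. Otherwise the interval is a single point. By Fact 2.1(b), keeping $R_i$ only on $\{q_i^-\}\cup I_i$ leaves $V\ge1-3\epsilon$.

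If $I_i$ is not a single point, then throughout it
$$q\ge\epsilon^2/n,\qquad u_i\le n/\epsilon^2,\qquad \epsilon/n\le h\le1.$$
Cut $I_i$ into $O(L)$ pieces on which $q$ varies by a factor of at most $2$, and $h$ by a factor of at most $1+1/800$. Let $S_0$ consist of the endpoints of these pieces and the points $q_i^-$, omitting any that equal $0$. Then $|S_0|=O(nL)$.

For a finite set $S$ obtained from $S_0$ by adding points of the intervals $I_i$, let $V(S,\beta)$ be the value of $V$ on the curves
$$q\mapsto\begin{cases}R_i(q)&\text{if }(i,q)\in S,\\ q\,(u_i(q)-\beta)_+&\text{if }q\in I_i\text{ and }(i,q)\notin S,\\ 0&\text{otherwise.}\end{cases}$$
We have
$$V(S_0,\epsilon/n)\ge1-4\epsilon,\qquad V(S,\beta)=V(R^S)\ \text{ for }\beta\ge n/\epsilon^2.\tag{2}$$

### 5.2 Raising the Discount

**Lemma 5.2.** There is an integer $\kappa=O(dL)$ with the following property. For every such $S$ and every $\beta\in[\epsilon/n,n/\epsilon^2]$, some finite set $S'$ of points of the intervals $I_i$ satisfies
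$$V(S\cup S',1.2\beta)-\frac\epsilon\kappa|S'|\ \ge\ V(S,\beta)-O(\epsilon).$$

*Proof.* Let $\Delta=80\beta$. Whenever two consecutive points of $S$ in $I_i$ differ in price by at least $2\Delta$, insert *grid points* between them, with price steps in $[\Delta,2\Delta]$. There are at most $n^3/\epsilon^3$ grid points.

For a point $e$ of $S$ or of the grid, write $q_e$ and $u_e$ for its quantile and price. Consecutive points in $I_i$ now differ in price by at most $2\Delta$. Each grid point has a neighbor on both sides, at price distance at least $\Delta$.

**Step 1: Random distributions.** Give each grid point an independent fair bit $\sigma_e$, and put
$$z_e=\begin{cases}u_e-1.2\beta&\text{if }\sigma_e=0,\\ u_e-0.4\beta&\text{if }\sigma_e=1.\end{cases}$$
Independently, declare each grid point *hidden* or *exposed*, with probability $1/2$ each. Let $Y_e=z_e$ at exposed points. Let $Y_e=u_e$ at hidden points and at points of $S$. The vector $Y$ reveals which points are hidden. Given $Y$, the bits at the hidden points are independent and fair.

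Define a product distribution $F^Y$ as follows. Bidder $i$ draws a uniform quantile $q$. Her value is $Y_e$, where $e$ is her point with the smallest $q_e\ge q$, and is $0$ if there is no such point. Let $F_\sigma$ be the average of $F^Y$ given $\sigma$. It is also a product distribution, because points of different bidders are hidden independently.

The revenue curves of $F_\sigma$ lie below $R$, so $\mathrm{OPT}(F_\sigma)\le1$. They are at least $q_eu_e$ at points of $S$, and at least $q_ez_e$ at grid points. Since $V$ is convex, $\mathbb E\,\mathrm{OPT}(F_\sigma)$ is at least the value of $V$ on the curves with price $u_e$ on $S$, price $u_e-0.8\beta$ on the grid, and zero elsewhere.

Between consecutive points of $I_i$, the slope of $u_i$ as a function of $1/q$ varies by a factor of at most $1+1/800$. So $u_i$ exceeds its chord by at most $2\Delta/800=0.2\beta$. The concave majorants of the curves just described therefore dominate the curves that define $V(S,\beta)$.

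Choose $A_\sigma\in\mathcal C$ with revenue loss at most $2\epsilon$ on $F_\sigma$. By Fact 2.1(b),
$$\mathbb E\,\mathrm{Rev}(A_\sigma,F^Y)=\mathbb E\,\mathrm{Rev}(A_\sigma,F_\sigma)\ge V(S,\beta)-2\epsilon.\tag{3}$$

**Step 2: The cost of a wrong guess.** The *window* of a grid point $e$ is the set of offers that are accepted at value $u_e$ and refused at value $u_e-1.2\beta$. The windows of one bidder are disjoint. For a grid point $e$ of bidder $i$, let
$$w_e=q_e\cdot\Pr_{v_{-i}\sim F^Y}[A_\sigma\text{ makes bidder }i\text{ an offer in the window of }e].$$
Then $\sum_ew_e\le n$. The weight $w_e$ depends only on $\sigma$ and on the other bidders' parts of $Y$. In particular, the pair $(w_e,\sigma_e)$ is independent of whether $e$ is hidden.

Fix $\sigma$, $Y$ and any set $S'$ of grid points. Put $\pi_e=u_e$ on $S\cup S'$, and $\pi_e=u_e-1.2\beta$ at the other grid points. For an offer to bidder $i$ at price $p$, let $f$ be her point of largest quantile whose value $Y_f$ accepts it. The offer earns $pq_f$. Offers that no point accepts, and offers that the value $0$ accepts, earn nothing and are omitted below.

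Running $A_\sigma$ on $F^Y$ defines a quantile rule with $Q_i=q_f$. Hence
$$\sum_i\mathbb E[\pi_fq_f]\le V(S\cup S',1.2\beta).$$
It remains to bound the excess $(p-\pi_f)q_f$. There are three cases.

- The offer lies in no window. Then $p\le\pi_f$, and the excess is at most $0$.
- The offer lies in the window of $e$, and $Y_e$ accepts it. Then $f=e$, and the excess is at most $1.2\beta q_e\mathbf 1[e\notin S']$.
- The offer lies in the window of $e$, and $Y_e$ refuses it. Then $f$ is the next point above $e$ in price. Since $\pi_f\ge u_e+\Delta-1.2\beta$ and $q_f\ge q_e/2$, the excess is at most $-39\beta q_e$.

An offer in the window of $e$ falls in the third case whenever $e$ is exposed and $\sigma_e=0$. Therefore
$$\mathrm{Rev}(A_\sigma,F^Y)\le V(S\cup S',1.2\beta)+1.2\beta\sum_{e\notin S'}w_e-39\beta\sum_{e\text{ exposed},\ \sigma_e=0}w_e.\tag{4}$$
Let $Z=\sum_{e:\sigma_e=0}w_e$. By the independence noted above, the last sum in (4) has mean $\mathbb EZ/2$.

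**Step 3: Few guesses are reliable.** Let $\xi=\epsilon^3/n$. We claim that, for a suitable $\kappa=O(dL)$ and every $\lambda>0$,
$$\mathbb E\sum_e\min(w_e,\lambda)\le2\kappa\lambda+16\,\mathbb EZ+22\xi.\tag{5}$$

Condition on $Y$. For $A\in\mathcal C$ and a grid point $e$ of bidder $i$, define
$$b_e(A)=\frac{q_e}{u_e}\ \mathbb E_{v_{-i}\sim F^Y}\bigl[p_i(u_e,v_{-i})-p_i(u_e-1.2\beta,v_{-i})\bigr].$$
The difference of payments comes exactly from the offers in the window of $e$. Their prices lie in $[u_e/2,u_e]$, because $u_e\ge\Delta$. Thus
$$w_e/2\le b_e(A_\sigma)\le w_e.$$

Consider the measure on pairs $(i,v)$ that picks a uniform grid point $e$, lets $i$ be its owner, picks $v_i$ uniformly from $\{u_e,u_e-1.2\beta\}$, and draws $v_{-i}$ from $F^Y$. On its support, payments are at most $n/\epsilon^2$. The number of grid points and the factors $1/u_e$ are also polynomial in $n/\epsilon$. Apply Fact 2.2 to the payment functions under this measure. It gives a set $\mathcal N$ of $e^{O(dL)}$ nonnegative vectors such that every $b(A)$ is within $\xi$ of a member of $\mathcal N$ in $\ell_1$. The set $\mathcal N$ depends only on $Y$.

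For each $\hat b\in\mathcal N$, rank the hidden points by decreasing $\hat b_e$. Call $\sigma$ *good* if, for every $\hat b\in\mathcal N$, every prefix of this ranking of length $j>\kappa$ contains at least $j/4$ points with $\sigma_e=0$. By Hoeffding's inequality, $\sigma$ fails to be good with conditional probability at most $|\mathcal N|\sum_{j>\kappa}e^{-j/8}$. Choose $\kappa=O(dL)$ so that this is at most $\xi/n$.

Suppose that $\sigma$ is good, and let $\hat b$ approximate $b(A_\sigma)$. Each superlevel set of $\hat b$ among the hidden points is a prefix. Integrating over the levels gives
$$\sum_{e\text{ hidden, of rank}>\kappa}\hat b_e\ \le\ 4\sum_{e:\sigma_e=0}\hat b_e\ \le\ 4(Z+\xi).$$
Bound the first $\kappa$ terms by $\lambda$ and the others by $2b_e(A_\sigma)$. This gives
$$\sum_{e\text{ hidden}}\min(w_e,\lambda)\le\kappa\lambda+8Z+10\xi.$$
If $\sigma$ is not good, the left side is still at most $n$, which adds at most $\xi$ in expectation. Finally, $w_e$ is independent of whether $e$ is hidden. So the sum over all grid points has twice the mean of the sum over the hidden ones. This proves (5).

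**Step 4: Choosing the new prices.** Take $\lambda=\epsilon/(1.2\beta\kappa)$ and $S'=\{e:w_e>\lambda\}$. Then
$$\sum_{e\notin S'}w_e=\sum_e\min(w_e,\lambda)-\lambda|S'|.$$
Take expectations in (4), and use (3), (5) and $\beta\xi\le\epsilon$. We obtain
$$V(S,\beta)-2\epsilon\le\mathbb E\Bigl[V(S\cup S',1.2\beta)-\frac\epsilon\kappa|S'|\Bigr]+29\epsilon+(19.2-19.5)\,\beta\,\mathbb EZ.$$
The last term is at most $0$. So some realization of $S'$ satisfies the lemma. ∎

*Proof of Theorem 5.1.* Start from $S_0$ and $\beta=\epsilon/n$. Apply Lemma 5.2 until $\beta\ge n/\epsilon^2$, which takes $O(L)$ rounds. By (2), the final set $S$ satisfies
$$V(R^S)-\frac\epsilon\kappa|S\setminus S_0|\ge1-O(\epsilon L).$$
Since $V(R^S)\le1$, this gives both $V(R^S)\ge1-O(\epsilon L)$ and $|S|=O(\kappa L+nL)$. By Lemma 3.5 we have $d\ge n/2$, so $|S|=O(dL^2)$.

Lemma 4.2 turns $S$ into a level auction. If $d\le n/\epsilon$, Lemma 4.1 bounds both dimensions by $O(dL^3)$. If $d>n/\epsilon$, the class of Theorem 4.4 already has the required properties. ∎

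## 6 Multi-Unit Auctions

The packing argument of Lemma 3.6 needs a common reference measure for all the hard distributions. With many active bidders, such distributions can be nearly singular to one another. Theorem 5.1 avoids this obstacle, because it suffices to find one distribution that needs many prices.

**Theorem 6.1.** Suppose that the feasible sets are those of size at most $k$, where $1\le k\le n/4$. The least payment dimension of a class with guarantee at least $1-\epsilon$ is
$$\tilde\Theta\Bigl(n+\frac n{k^{1/4}\sqrt\epsilon}\Bigr).$$

*Proof.* **Upper bound.** Let $\Lambda=C\sqrt{k\ln(n/\epsilon)}$ for a large constant $C$. If $k<4\Lambda$, then $k=O(\log(n/\epsilon))$ and Theorem 4.4 suffices.

Otherwise, rank the bidders by virtual value, breaking ties in favor of smaller quantiles. Serving the best $k$ bidders with positive virtual values is an optimal rule. Let $W$ be its revenue, and discard the quantiles with $\phi_i\le0$.

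Choose two cutoffs in this ranking such that the expected numbers of bidders above them are $k-\Lambda$ and $k+\Lambda$. By Chernoff bounds, $y_i\ge1-\epsilon/n$ above the first cutoff, and $y_i\le\epsilon/n$ below the second. Pool the first part and discard the second. This loses $O(\epsilon W)$ in total.

Between the cutoffs, the quantile intervals have total length at most $2\Lambda$. Virtual values there are at most $4W/k$, since with probability at least $1/2$ there are at least $k/2$ bidders above the first cutoff. Cut each of these intervals into at most $2t$ pieces on which $\phi_i$ varies by at most $4W/(kt)$ and $y_i$ by at most $1/t$. By Lemma 4.3, pooling them loses at most $8\Lambda W/(kt^2)$. Take $t=\lceil\sqrt{\Lambda/(k\epsilon)}\,\rceil$, apply Lemmas 4.2 and 4.1, and rescale $\epsilon$.

**Lower bound.** Give every bidder the concave revenue curve whose slope is $2$ with probability $k/n$, uniform on $(0,1)$ with probability $\sqrt k/n$, and $0$ otherwise. This defines a bounded regular distribution with $\mathrm{OPT}\le2k$.

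Let $c_i$ be the $k$th highest virtual value among the bidders other than $i$. At $z\in(0,1)$, its density is
$$(n-1)\frac{\sqrt k}n\ \Pr\Bigl[\mathrm{Bin}\Bigl(n-2,\frac{k+(1-z)\sqrt k}n\Bigr)=k-1\Bigr]=\Omega(1).$$
Here we use that the binomial has variance $\Theta(k)$ and mean within $O(\sqrt k)$ of $k-1$.

Let $X$ be any feasible set. Pair its members outside the top $k$ with top-$k$ bidders that it omits. This shows that its total virtual value falls short of the maximum by at least
$$\frac12\sum_i\Bigl((\phi_i-c_i)_+\mathbf 1[i\notin X]+(c_i-\phi_i)_+\mathbf 1[i\in X]\Bigr).$$

Now consider a level auction in which bidder $i$ has $t_i$ thresholds. They cut her virtual values in $(0,1)$ into at most $t_i+1$ intervals. Given $v_{-i}$, her allocation is constant on each interval. For an interval of length $a$, the number $c_i$ lies in its middle third with probability $\Omega(a)$. In that event, her term above has conditional mean $\Omega(a^2\sqrt k/n)$, whichever allocation is chosen.

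Summing over the intervals gives $\Omega(\sqrt k/(n(t_i+1)^2))$ for bidder $i$. By convexity and Fact 2.1(c), a level auction with $D$ thresholds therefore loses at least a fraction
$$\Omega\Bigl(\frac{n^2}{\sqrt k\,(D+n)^2}\Bigr)$$
of the optimal revenue. If some class of payment dimension $d$ has guarantee at least $1-\epsilon$, Theorem 5.1 shows that this fraction is $O(\epsilon L)$ for some $D=O(dL^2)$. Together with $d\ge n/2$, this proves the lower bound. ∎

## Open Questions

Does Theorem 5.1 hold for the pseudo-dimension of total revenue? Theorem 3.1 shows that it does for a single item. With many winners, an auction might conceal individual prices by balancing the payments against each other, and Step 3 of our proof would no longer apply. We also do not know whether the logarithmic increase in the revenue loss is necessary.

Theorem 5.1 reduces the dimension of a setting to the number of prices it requires. It would be interesting to express this number combinatorially, even for matroids, and to treat settings that are not downward-closed.

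Finally, is there a comparable normal form for multi-item auctions, and does the $1/\sqrt\epsilon$ rate persist there?
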